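# OPTIMAL COOPERATIVE NETWORKS FOR STEREO AND VISUAL FLOW AT LOW CORRELATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We consider two binary random dot images of density 1/2, related by an unknown displacement field whose gradient is at most $\beta<1$. Corresponding dots have correlation $\rho$, and some dots may be occluded. For small $\rho$, we find the order of the least error with which the field can be computed at nearly all sites, in the worst case over scenes. For stereo it is $\Theta(\rho^{-2})$. For visual flow it is $\exp\Theta(\rho^{-2}/\log(1/\rho))$.

Both upper bounds are attained by cooperative Winner-take-all networks, in logarithmically many iterations, with neighbourhoods about as wide as the error. The lower bounds hold for every algorithm, provided that the image is wider than a constant multiple of the error, and that a fixed, arbitrarily small fraction of it may be occluded.

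## 1. Introduction.

Marroquin [M1] treats stereo disparity and visual flow as instances of one problem: the observations allow many matches at each point, and smoothness must select among them. Following Marr and Poggio [MP1], [MP2], he solves the stereo case with a network of locally connected cells. His convergence theorem concerns noise-free, piecewise constant scenes, and assumes a condition on the false matches. He also outlines an extension to slowly varying depth.

Two questions lie behind that work. How much ambiguity can smoothness remove? And can a cooperative network remove as much as any other algorithm?

We answer both for weakly correlated random dot images, with slowly varying displacements and occlusions, assuming nothing about the false matches. Cooperative networks are optimal up to a constant, which in the case of flow appears in the exponent. The two instances of the problem, however, are very different: when the direction of the displacement is unknown, the attainable error changes from polynomial to exponential in $1/\rho$.

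The earlier limits on matching that we know of concern displacements with few parameters. Examples are the ideal observers of [HP1] and [BT1], and the Cramér–Rao bounds of [RM1].

The closest mathematical work is on detecting a path of length $n$ among independent Gaussian observations. Arias-Castro et al. [AC1] place the threshold for the signal between $(\log n)^{-1}(\log\log n)^{-1/2}$ and $(\log n)^{-1/2}$. Chatterjee and Zeitouni [CZ1], building on [L1], extend this to an unknown starting point. From these papers we take the comparison of two independent random solutions, and the use of polynomial statistics spread over many scales. In our problem the unknown is a surface, and the observations are dependent, because each dot takes part in many candidate matches. Other borrowed ideas are credited where they appear.

## 2. The Problem.

We write $|x|$ for the maximum norm and $\|\cdot\|$ for the Euclidean (or $\ell^2$) norm, and put $e=(1,0)$. Let $\Omega=\{1,\dots,n\}^2$. Displacements take values in a set $Q$ of dimension $k$:

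a) For stereo, $Q=\mathbb Z\times\{0\}$ and $k=1$.

b) For flow, $Q=\mathbb Z^2$ and $k=2$.

Fix a gradient limit $\beta\in(0,1)$ (compare [BJ1]). A *scene* consists of a set $V\subseteq\Omega$ of visible sites and a function $d:V\to Q$ with $|d|\le n$. We require that $\pi(x)=x+d(x)$ be one-to-one, and that

$$|d(x)-d(y)|\le\beta|x-y|+1\qquad\text{for all }x,y\in V. \tag{1}$$

The term $1$ allows for rounding.

The images $L,R:\mathbb Z^2\to\{-1,1\}$ are generated as follows. The values $R(y)$, and the values $L(x)$ for $x\notin V$, are independent fair signs. For $x\in V$,

$$L(x)=\nu(x)\,R(\pi(x)),$$

where the $\nu(x)$ are further independent signs with mean $\rho$. An algorithm knows $n$, $\beta$ and $\rho$, sees both images, and returns a field $\hat d$.

For $\kappa>0$, define

$$\ell(\kappa)=\begin{cases}\kappa\,\rho^{-2}&\text{for stereo,}\\[2mm] \exp\left(\dfrac{\kappa}{\rho^{2}\log(1/\rho)}\right)&\text{for flow.}\end{cases}$$

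For every $\beta,\epsilon\in(0,1)$ there are constants $c,C,\rho_0>0$ such that both of the following theorems hold for $0<\rho\le\rho_0$.

**Theorem 1:** Let $n\ge C\ell(c)$. For every algorithm there is a scene with $|V|\ge(1-\epsilon)n^2$ for which

$$E\,\#\{x\in V:|\hat d(x)-d(x)|\le\ell(c)\}\le\epsilon n^2 .$$

**Theorem 2:** For every $n$ and every scene, the network of Sections 4 and 5 gives

$$E\,\#\{x\in V:|\hat d(x)-d(x)|>\ell(C)\}\le\epsilon n^2 .$$

It takes $O(\log n+\log(1/\rho))$ iterations, and connects only sites at distance at most $\ell(C)$.

Remarks:

(i) Changing the constant in $\ell$ takes us from failure at nearly every site to success at nearly every site. The error does not grow with the size of the image or the range of displacements.

(ii) Below, $c$ and $C$ may change from line to line, but depend only on $\beta$ and $\epsilon$. We always take $\rho$ sufficiently small.

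## 3. Limits That Hold for Every Algorithm.

We construct a random scene whose two images are nearly indistinguishable from independent ones.

### 3.1 A Random Surface.

Let $B$ be a square of $w\times w$ sites, with $w=2^J$ large, and let $\eta>0$. Let $f$ have $k$ independent components, each a centred stationary Gaussian field on $\mathbb R^2$ with spectral density

$$S(\xi)=\frac{\sigma^2}{(w^{-2}+\|\xi\|^2)^2\,(1+b\|\xi\|)} .$$

For stereo we take $b=w$ and $\sigma=\eta$. For flow we take $b=1$ and $\sigma=\eta/\sqrt J$, which gives essentially a random thin plate. In both cases $f$ is continuously differentiable, and integration of $S$ gives

$$c\sigma^2w^2\le E|f(x)|^2\le C\eta^2w^2,\qquad E|\nabla f(x)|^2\le C\eta^2. \tag{2}$$

The constants in this subsection do not depend on $\eta$.

Let $v(x|X)$ be the variance of one component of $f(x)$, given the values of $f$ on $X$. The next lemma is a form of local nondeterminism (compare [P1]).

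**Lemma 1:** Put $U=w/\eta$ for stereo, and $U=\eta^{-2}J\log J$ for flow. For every $X\subseteq B$,

$$\sum_{x\in B\setminus X}v(x|X)^{-k/2}\le CU\max(1,|X|).$$

Proof:

For empty $X$, use (2). Otherwise, let $\psi$ be smooth, compactly supported, and zero on $X$. For any coefficients $\alpha_p$ we have $\psi(x)=\psi(x)-\sum_{p\in X}\alpha_p\psi(p)$. Fourier inversion and the Cauchy–Schwarz inequality, followed by minimization over $\alpha$, give

$$v(x|X)\ge c\,\psi(x)^2\Big/\int|\hat\psi|^2/S. \tag{3}$$

Let $p$ be a nearest point of $X$ to $x$, and $r=|x-p|$. A bump of radius $r$ centred at $x$ gives

$$v(x|X)\ge c\sigma^2r^2/(1+b/r). \tag{4}$$

For stereo it follows that $v(x|X)^{-1/2}\le C\eta^{-1}w^{1/2}|x-p|^{-3/2}$. Summing over $x$ and $p$ proves the lemma in this case.

For flow, call a half-open dyadic square $I$ of side $2^j$ *$g$-active* if there are $p\in X\cap I$ and $p'\in X$ with

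$$2^{j-g}\le|p-p'|\le2^{j+g}.$$

By Lemma A1 (Appendix A), there are at most $56g|X|$ such squares, counting all sizes.

For a square $I$ that meets $X$ and has $0\le j<J$, let $g(I)$ be the least $g\ge1$ such that $I$ is $g$-active, or $j<g$, or $j+g>J$. At most $58g|X|$ squares have $g(I)\le g$, and always $g(I)\le J$. Grouping the values of $g(I)$ between successive powers of two, we get

$$\sum_I 1/g(I)\le C|X|\log J. \tag{5}$$

Assign $x$ to the square $I$ that contains $p$ and has $2^j\le r<2^{j+1}$. Each square receives at most $C4^j$ sites. By (5), it is enough to show that

$$v(x|X)\ge c\sigma^24^jg(I). \tag{6}$$

Put $g=g(I)-1$. If $g<3$, then (6) follows from (4). Otherwise, fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$, and take

$$\psi(y)=\frac{(y-p)\cdot(x-p)}{\|x-p\|}\;\chi\left(\frac1g\log_2\frac{\|y-p\|}{\|x-p\|}\right).$$

This function vanishes on $X$, because $I$ is not $g$-active, and $\psi(x)\ge2^j$. With $t=\|y-p\|$, we have $|\nabla^2\psi|\le C/(gt)$ and $|\nabla^3\psi|\le C/(gt^2)$. On the support, $1\le t\le Cw2^{-g/2}$, and $\log t$ ranges over an interval of length at most $g$. Hence

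$$\int|\hat\psi|^2/S\le C\sigma^{-2}\int\left(w^{-4}\psi^2+|\nabla^2\psi|^2+|\nabla^3\psi|^2\right)\le\frac{C}{\sigma^2g}.$$

Now (3) gives (6). ■

Let $\Delta_X$ be the determinant of the covariance matrix of one component of $f$ on $X$. For any ordering of $X$, it is the product of the successive conditional variances. Applying Lemma 1 $m$ times and dividing by $m!$, we obtain

$$\sum_{X\subseteq B,\ |X|=m}\Delta_X^{-k/2}\le(CU)^m. \tag{7}$$

### 3.2 Proof of Theorem 1.

Put $\gamma=\epsilon/10$, $M=\lceil1/\gamma\rceil$ and $\ell=\lceil\ell(\kappa)\rceil$, where the small constant $\kappa$ is chosen last. Let $w$ be the least power of two with $\beta\gamma w\ge14M\ell$.

*A scene on one block.* For $0\le i<M$, define

$$d(x)=\lfloor f(x)+u\rfloor+7i\ell e,$$

where $u$ is uniform on $[0,1)^k$ and independent of $f$.

We enforce (1) by Lipschitz truncation [AF1]. Let $f^*(x)$ be the supremum of the averages of $|\nabla f|$ over discs of radius at most $3w$ centred at $x$. The standard pointwise inequality for the maximal function (see [H1]) states that

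$$|f(x)-f(y)|\le C_0|x-y|\,(f^*(x)+f^*(y))\qquad\text{for }x,y\in B,$$

with $C_0$ an absolute constant. Declare $x\in B$ visible if:

a) its distance from the complement of $B$ is at least $\gamma w$;

b) $|f(x)|\le\ell$;

c) $f^*(x)\le\beta/(2C_0)$;

d) $d(y)=d(x)$ for all lattice points $y$ with $|x-y|\le1/(1-\beta)$.

Condition (c) gives (1). If $\pi(x)=\pi(y)$, then (1) forces $|x-y|\le1/(1-\beta)$, and so $x=y$ by (d). Also $|d|\le7M\ell\le\beta\gamma w/2$ on $V$, so that $\pi(V)\subseteq B$.

By (2), each of (b), (c) and (d) fails with probability at most $C\eta$. For (b) this is Markov's inequality. For (c) it follows from stationarity and the Hardy–Littlewood weak-type inequality. For (d), note that $P(d(x)\ne d(y))\le2E|f(x)-f(y)|$. We may therefore fix $\eta$ so that $E|B\setminus V|\le5\gamma w^2$.

*Comparison with independent images.* Let $P_i$ be the law of the two images on $B$, averaged over this random scene. Let $P_\emptyset$ be the law of independent fair signs. A fixed scene has likelihood ratio

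$$\prod_{x\in V}\big(1+\rho L(x)R(\pi(x))\big).$$

Expanding the product for two independent scenes, we find

$$E_\emptyset\left(\frac{dP_i}{dP_\emptyset}\right)^2=\sum_{X\subseteq B}\rho^{2|X|}\,P\big(X\subseteq V\cap V',\ \pi(X)=\pi'(X)\big).$$

Condition on the primed scene, and put $Y=\pi'(X)$. On the event above, $\pi$ restricts to a bijection from $X$ to $Y$ that obeys (1). By Lemma A2 there are at most $C^{|X|}$ such bijections. Given $u$, each of them confines the values of $f$ on $X$ to a cube of unit volume, and so has probability at most $\Delta_X^{-k/2}$. By (7),

$$E_\emptyset\left(\frac{dP_i}{dP_\emptyset}-1\right)^2\le\sum_{m\ge1}(C\rho^2U)^m .$$

Since $w\le C\ell$, we have $\rho^2U\le C\kappa$ for small $\rho$, for both stereo and flow. For small $\kappa$, each $P_i$ is thus within total variation distance $\gamma$ of $P_\emptyset$.

*The whole image.* Let $n\ge w/\gamma$. Pack $\Omega$ with disjoint blocks, and declare the remaining sites, at most $2\gamma n^2$ of them, occluded. Give each block an independent scene, with its own uniformly chosen $i$. Condition (1) holds between blocks, by (a) and the bound on $|d|$. The data in different blocks are independent.

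If $x\in V$ and $|\hat d(x)-d(x)|\le\ell$, then $|\hat d(x)-7i\ell e|\le3\ell$. For different $i$ these last events are disjoint. So, whatever the algorithm, its probability of success at $x$ is at most $1/M+\gamma\le2\gamma$.

The number of occluded sites plus the expected number of successes therefore has average at most $9\gamma n^2$. Some scene does not exceed this average. ■

## 4. Winner-take-all Networks.

We first group the sites into blocks of side $w$, and measure displacements in units of $w$. For $b\in\mathbb Z^2$, put

$$B_b=wb+\{1,\dots,w\}^2,\qquad W_b=\{y:|y-wb|\le3w\}.$$

The next section constructs a compatibility function with the following properties.

**Proposition 1:** For $\theta,p\in(0,1)$ there is a $\kappa$ such that, for small $\rho$, there are an integer $w$ with $2\le w\le\ell(\kappa)$ and tests $\phi(b,q)\in\{0,1\}$, for $b\in\mathbb Z^2$ and $q\in Q$. The test $\phi(b,q)$ reads only $L$ on $B_b$ and $R$ on $W_{b+q}$, and for every scene:

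(i) If $\pi(V\cap B_b)$ is disjoint from $W_{b+q}$, then $P(\phi=1)\le p$.

(ii) If $\pi(V\cap B_b)\subseteq W_{b+q}$ and $|V\cap B_b|\ge\theta w^2$, then $P(\phi=0)\le p$.

Put $N=\lceil n/w\rceil$, $s=\lceil20/(1-\beta)\rceil$ and $T=\lceil\log N\rceil$. The network has a cell $(b,q)$ for each block and each $q\in Q$ with $|q|\le N$. Every cell adds its own compatibility to the state of the winner among its neighbours:

$$u_0=0,\qquad u_{t+1}(b,q)=\phi(b,q)+\max_{|q'-q|\le\beta s+7}u_t(b+se,q'). \tag{8}$$

After $T$ iterations, a Winner-take-all network at each $b$ selects a $q$ that maximizes $u_T(b,q)$, and we put $\hat d=wq$ on $B_b$. Rule (8) is a parallel form of dynamic programming along rows, as in [OK1].

Proof of Theorem 2:

We may assume that $V$ is not empty. For each of the $k$ components, put

$$f_i(z)=\min_{x\in V}\big(d_i(x)+\beta|z-x|\big),$$

truncated to $[-n,n]$. From here on, $f$ denotes this extension of the scene. It is $\beta$-Lipschitz, and $|f-d|\le1$ on $V$.

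Let $q^*(b)$ be a nearest point of $Q$ to $f(wb)/w$. Then $\pi(V\cap B_b)\subseteq W_{b+q^*(b)}$. Call a cell *near* if $|q-q^*(b)|\le6$, and *far* otherwise. Property (i) applies to far cells, and a near winner has error at most $8w$.

If $N<s(T+1)$, then $N\le C$, and any output has error at most $Cw$. We assume the contrary.

*Most visible sites lie in safe blocks.* Call $b$ *rich* if $|V\cap B_b|\ge\theta w^2$. Call it *safe* if, for each $1\le t\le T$, at least $\theta t$ of the blocks $b,b+se,\dots,b+(t-1)se$ are rich.

The blocks that meet $\Omega$ form $sN$ progressions with step $se$. Working from the left along each one, we can cover its rich unsafe blocks by disjoint intervals, of length at most $T$, in which the proportion of rich blocks is below $\theta$. The number of rich unsafe blocks is thus at most

$$\theta sN(N/s+1+T)\le2\theta N^2 .$$

Hence at most $3\theta N^2w^2\le12\theta n^2$ visible sites lie outside safe blocks. We take $\theta=\epsilon/24$.

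*Paths.* A *path* is a sequence of cells, each linked to the next as in (8), and its *score* is the sum of $\phi$ along it. Thus $u_T(b,q)$ is the best score of a path of $T$ cells starting at $(b,q)$. The cells with $q=q^*$ form the *true path*.

Group the pixels into *units*. A unit is either a pair $\{L(x),R(\pi(x))\}$ with $x\in V$, or a pixel without a partner. Different units are independent.

Along any path, the first coordinate of $b+q$ increases by at least 13 at each step, so the windows are disjoint. Moreover, the image under $\pi$ of one block meets at most one of these windows, and each window meets at most one such image. Each test on the path therefore shares units with at most two others. On the true path it shares none.

*The winner at a safe block.* Let $b$ be safe. The probability that, for some $h$, more than half of the first $h$ rich blocks on the true path fail their tests is at most $\sum_{h\ge1}(2\sqrt p)^h$. Outside this event:

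(A) For every $t\le T$, the first $t$ cells of the true path score at least $\theta t/2$.

Now consider a path of $t$ far cells. Among any $h$ of its tests there are at least $h/3$ independent ones. Its probability of scoring at least $\theta t/2$ is thus at most $2^tp^{\theta t/6}$.

At most $C^t$ such paths from the block $b$ can be continued to a near cell, as we see by counting backwards from that cell. There are also at most $(2N+1)^2C^T\le(9\exp(2)\,C)^T$ paths of length $T$ in all. So, except with probability $\sum_{t\ge1}(Cp^{\theta/6})^t$:

(B) Every path of $t\le T$ far cells from $b$, which either has $t=T$ or can be continued to a near cell, scores less than $\theta t/2$.

Choose $p$ so that the two exceptional probabilities add up to at most $\epsilon/2$.

Suppose that (A) and (B) hold, and that the winner is far. Take a best path from the winner, and replace its longest initial run of far cells by the corresponding part of the true path. The result is a path, since $q^*$ changes by at most $\beta s+1$ in one step. Its score is strictly larger, which is a contradiction. ■

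Remark:

Discontinuities are allowed as well. Suppose that $V$ consists of $r$ regions, and that (1) holds only within each of them. The output at $x$ reads $L$ only within distance $sTw$ of $x$. Apply Theorem 2 to each region, with the others occluded. Among the sites farther than $sTw$ from all other regions, the expected number with error above $\ell(C)$ is then at most $r\epsilon n^2$.

## 5. The Compatibility Function.

We now prove Proposition 1, writing $B=B_b$ and $W=W_{b+q}$. Constants may depend on $\beta$, $\theta$ and $p$.

For finite sets $X$ and $Y$, let $L_XR_Y=\prod_{x\in X}L(x)\prod_{y\in Y}R(y)$. Any product of pixels has its mean in $[0,1]$, and the mean is zero unless every unit contributes an even number of factors. Call $(X,Y)$ *unmatched* if $\pi(X\cap V)$ is disjoint from $Y$, and *matched* otherwise.

**Lemma 2:** Let $Z=\sum a_{X,Y}L_XR_Y$, where the sum runs over distinct unmatched pairs with $|X|=|Y|=t\ge1$. Then $EZ=0$ and $EZ^2\le4^t\sum a_{X,Y}^2$.

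Proof:

Each term takes one pixel from each of $2t$ different units, so its mean is zero. Two terms are orthogonal unless they use the same units. Each row of the covariance matrix therefore has at most $4^t$ nonzero entries, all in $[0,1]$. ■

### 5.1 Stereo.

Let $Z$ be the sum of $L(x)R(y)$ over all $x\in B$ and $y\in W$ that lie in the same row. Put $\phi=1$ if $Z\ge\theta\rho w^2/2$.

By Lemma 2, the unmatched terms have mean zero and total variance at most $28w^3$. In case (i) there are no other terms. In case (ii) the other terms add up to $\sum_{x\in V\cap B}\nu(x)$, which has mean at least $\theta\rho w^2$ and variance at most $w^2$. By Chebyshev's inequality, both error probabilities are at most $C/(\rho^2w)$. A sufficiently large multiple of $\rho^{-2}$ therefore serves as $w$. ■

### 5.2 Visual Flow.

The analogous sum is useless here, because its signal and its noise both grow like $w^2$. The idea is to use the fact that, in an image spanning $J$ octaves, a field of bounded gradient typically changes its slope by only $\sqrt{g/J}$ over $g$ octaves. Estimates of this kind go back to Dorronsoro [D1]. We prove the one we need below.

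Let $J$ be the least integer with $\rho^2J\log J\ge\kappa_1$, where $\kappa_1$ is a large constant, and let $w=2^J$. Then $w\le\ell(C\kappa_1)$ and $\rho\ge1/J$. Put

$$\lambda=10/\theta,\qquad m=\left\lfloor\frac{\log J}{20\log\lambda}\right\rfloor,\qquad H_i=\{h\in\mathbb Z^2:2^i\le h_1<2^{i+1},\ |h_2|\le h_1\}.$$

Note that $|H_i|=3\cdot4^i$.

We use one layer of cells for each integer $j\in[J/4,J/2]$ and each $2\times2$ matrix $A$ with entries in $[-3,3]\cap J^{-1}\mathbb Z$. There are $O(J^5)$ layers. For integers $g\in[J^{1/8},J^{1/4}]$, let $\tau_g=2^{j-g}\sqrt{g/J}$. The weights within a layer are

$$K(h,\delta)=\tau_g^{-2}\exp\left(-|\delta-Ah|/\tau_g\right)\qquad\text{if }h\in H_{j-g}\text{ and }|\delta|<h_1,$$

and zero otherwise. Put

$$\Lambda=\sum_g|H_{j-g}|\,\tau_g^{-2}=3J\sum_g\frac1g .$$

Then $\Lambda\ge cJ\log J$. Since $\tau_g\ge1$, we also have $\sum_{h,\delta}K^2\le C\Lambda$.

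Load each layer with $F_0(x,z)=L(x)R(x+z)$ for $x\in B$ and $x+z\in W$, and with zero elsewhere. Update it by

$$F_{t+1}(x,z)=F_0(x,z)\sum_{h,\delta}K(h,\delta)\,F_t(x+h,z+\delta),$$

and let $Z_{j,A}=\sum_{x,z}F_m(x,z)$.

Thus $Z_{j,A}$ is a weighted sum of products $L_XR_Y$ over *chains* of $m+1$ candidate matches. Along a chain, the first coordinate increases strictly in both images, so $(X,Y)$ determines the chain. By Lemma 2, the unmatched chains contribute mean zero, and variance at most

$$\Gamma^2=w^4(C_1\Lambda)^m,$$

for a suitable constant $C_1\ge1$. We put $\phi=1$ if $\max_{j,A}Z_{j,A}\ge J^3\Gamma$.

In case (i) all chains are unmatched, and Chebyshev's inequality gives $P(\phi=1)\le C/J\le p$. For case (ii) we need two lemmas.

**Lemma 3:** For every scene, $\operatorname{Var}Z_{j,A}\le4\Gamma^2$.

Proof:

It suffices to show that the matched chains contribute variance at most $w^4$. Two chains have positive covariance only if they share a unit, and every unit contributes an even number of their $4m+4$ factors. They then involve at most $2m+2$ units.

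A chain has diameter at most $2m2^j$ in each image, and $x\mapsto x+f(x)$ is bi-Lipschitz. Let $x_0$ be the first site of the first chain. If the two chains are matched and share a unit, all their pixels lie within $Cm2^j$ of $x_0$ in the left image, or of $x_0+f(x_0)$ in the right one.

We choose $x_0$, then the other units, and then the pixel that fills each position. The number of such pairs of chains is at most

$$w^2(Cm2^j)^{4m+2}(4m+4)^{4m+4}.$$

Each chain has weight at most $(J\,4^{J^{1/4}-j})^m$. The variance is therefore at most $w^24^j\exp O(J^{1/4}\log J)$. Since $4^j\le w$, this is less than $w^4$. ■

**Lemma 4:** In case (ii), there is a $j$ for which

$$\sum_AEZ_{j,A}\ge w^2\rho^{m+1}(\Lambda/C)^m,$$

with $C$ independent of $\kappa_1$.

Proof:

*Choice of scale.* Let $v$ be the indicator of $V\cap B$. Subtract a constant from $f$ and multiply by a cutoff. This gives a 3-Lipschitz function $\tilde f$ on $\mathbb Z^2$ that differs from $f$ by a constant on $B$, and vanishes at distance $w$ or more from $B$.

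Let $\bar v(x)$ and $\bar A(x)$ be the averages of $v$ and of $\nabla\tilde f$ (forward differences) over the square of radius $2^j$ around $x$.

Let $h$ be a random step that takes each value in $H_{j-g}$ with probability $\tau_g^{-2}/\Lambda$. The law of $g$ does not depend on $j$. Define $P\psi(x)=E\psi(x+h)$, $P^*\psi(x)=E\psi(x-h)$, and

$$D(x,h)=|\tilde f(x+h)-\tilde f(x)-\bar A(x)h|/\tau_g .$$

We claim that, for some $j$,

$$\sum_xE\,D(x,h)^2\le Cw^2,\qquad \|Pv-\bar v\|+\|P^*v-\bar v\|\le CJ^{-3/8}w. \tag{9}$$

Take frequencies $\xi$ in the period square centred at zero. The Fourier multiplier $\mu$ of the average over $H_i$, or over a square of radius $2^i$, satisfies

$$|1-\mu|\le C2^i|\xi|,\qquad|\mu|\le\min\big(1,\,C/(2^i|\xi|)\big).$$

The second bound follows by summing along rows or columns.

Put $\omega_g(t)=\min(t,1,2^g/t)$. For $h\in H_{j-g}$, the multiplier that takes $\tilde f$ to $\tilde f(\cdot+h)-\tilde f-\bar Ah$ is bounded by each of $C2^j|h||\xi|^2$, $C|h||\xi|$ and $C$. It is therefore at most

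$$C2^{j-g}|\xi|\,\omega_g(2^j|\xi|).$$

Similarly, the multipliers that take $v$ to $Pv-\bar v$ and to $P^*v-\bar v$ are at most $C\omega_G(2^j|\xi|)$, where $G=J^{1/4}$.

Now $\sum_j\omega_g(2^j|\xi|)^2\le Cg$ for every $\xi$, and $\|\nabla\tilde f\|^2+\|v\|^2\le Cw^2$. By Parseval's identity, the average over $j$ of

$$\sum_xED^2+J^{3/4}\left(\|Pv-\bar v\|^2+\|P^*v-\bar v\|^2\right)$$

is at most $Cw^2$. This proves (9), and we fix such a $j$.

Every step is shorter than $2^{j+1-J^{1/8}}$. Consequently $\bar v$ and the entries of $\bar A$ change by at most $1/J$ over any $m$ or fewer steps.

*Visible chains.* Put

$$a=\frac{v}{\max(\bar v,1/\lambda)}\le\lambda v,\qquad \bar a=\frac{\bar v}{\max(\bar v,1/\lambda)}\le1,$$

and define $\mathcal T\psi=aP\psi$ and $\mathcal T'\psi=aP^*\psi$. Both operators have norm at most $\lambda$.

By (9) and the slow variation of $\bar v$, for $t<m$,

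$$\|\mathcal T(a\bar a^t)-a\bar a^{t+1}\|\le\lambda\|P(a\bar a^t)-\bar a^tPa\|+\lambda\|Pa-\bar a\|\le CJ^{-3/8}w .$$

Since $\lambda^m\le J^{1/20}$, induction gives

$$\|\mathcal T^ta-a\bar a^t\|\le J^{-1/4}w\qquad\text{for }t\le m, \tag{10}$$

and the same holds for $\mathcal T'$.

Let $x_{i+1}=x_i+h_i$, with independent steps. Write $\langle\cdot\rangle$ for $w^{-2}\sum_{x_0}E(\cdot)$, and put $\Pi=\prod_{i=0}^ma(x_i)$. We claim that

$$\langle\Pi\rangle\ge\theta/3,\qquad\langle\Pi\,D(x_i,h_i)\rangle\le C\quad\text{for }0\le i<m. \tag{11}$$

For the first bound, divide $B$ into tiles of side $2^j$. A tile that contains a point with $\bar v<1/\lambda$ has at most $5\cdot4^j/\lambda$ visible sites. Hence at least $\theta w^2/2$ visible sites have $\bar v\ge1/\lambda$, and at those sites $a\bar a^m\ge1$. Since $\langle\Pi\rangle=w^{-2}\sum_{x\in B}\mathcal T^ma(x)$, the bound follows from (10).

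The second quantity in (11) equals

$$w^{-2}\sum_xE\left[(\mathcal T'^{\,i}a)(x)\,D(x,h)\,(\mathcal T^{m-1-i}a)(x+h)\right].$$

Each of the two outer factors is at most $\lambda^m$. Their product is at most

$$\lambda^2v(x)+\lambda^m\big(|r'(x)|+|r(x+h)|\big),$$

where $r'$ and $r$ are the differences bounded in (10). The Cauchy–Schwarz inequality and (9) complete the proof of (11).

*The mean.* By (11) and Jensen's inequality for the measure weighted by $\Pi$,

$$\Big\langle\prod_{i=0}^mv(x_i)\,\exp\Big(-\sum_{i<m}\big(D(x_i,h_i)+1\big)\Big)\Big\rangle\ge\lambda^{-m-1}\,\frac\theta3\,\exp(-Cm). \tag{12}$$

Suppose that $x_0,\dots,x_m$ all lie in $V\cap B$. Their correct matches form a chain, because $\beta h_1+1<h_1$ for every step $h$. The product of its pixels has mean $\rho^{m+1}$. Let $A$ be $\bar A(x_0)$ rounded to the grid of matrices. For each step,

$$|d(x_{i+1})-d(x_i)-Ah_i|\le\tau_gD(x_i,h_i)+2+C|h_i|/J\le\tau_g\big(D(x_i,h_i)+1\big).$$

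In layer $(j,A)$, the weight of this chain is thus at least $\Lambda^m$ times the probability of its steps, times the exponential in (12). All other chains have nonnegative mean. Summing over the correct chains proves the lemma. ■

We can now finish case (ii). By Lemma 4, some layer has

$$EZ_{j,A}/\Gamma\ge c\rho J^{-4}(\rho^2\Lambda/C)^{m/2}\ge cJ^{-5}(\kappa_1/C)^{m/2}.$$

Since $m\ge c\log J$, this exceeds $2J^3$ when $\kappa_1$ is large. Lemma 3 and Chebyshev's inequality give $P(\phi=0)\le4J^{-6}\le p$. The test takes $m=O(\log(1/\rho))$ iterations. This completes the proofs of Proposition 1 and Theorem 2. ■

## 6. Conclusions.

For weakly correlated random dot images, with a gradient limit below one and with occlusions allowed, we have found:

(i) Smoothness resolves the ambiguity up to an error that is independent of the image size, however small the correlation. No hypothesis on the false matches is needed.

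(ii) A cooperative network attains the best possible order of this error for stereo, and of its logarithm for flow. No global method, including the exact minimization of an energy function, can improve on these orders.

(iii) Knowing the direction of the displacement reduces the error from $\exp\Theta(\rho^{-2}/\log(1/\rho))$ to $\Theta(\rho^{-2})$.

The constants have not been determined. The networks use cells with numerical states, and the flow network is far too wide to be practical at small $\rho$. The proof of Theorem 1 uses occlusions to hide the places where the random surface is too steep, and we do not know the order of the error when no occlusions are allowed.

## Appendix A: Two Counting Lemmas.

Both lemmas express the fact that a finite planar set has only linearly many significant combinations of place and scale. The same fact underlies [CK1].

**Lemma A1:** For finite $X\subset\mathbb Z^2$ and an integer $g\ge1$, at most $56g|X|$ dyadic squares, of all sides $2^j$ with $j\in\mathbb Z$, are $g$-active.

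Proof:

Choose nested sets $X_{i+1}\subseteq X_i\subseteq X$, each maximal subject to having pairwise distances at least $2^i$. Fix $j$, and put $a=j-g-2$ and $b=j+g+3$. Call a point of $X_a$ *crowded* if it has a companion, that is, another point of $X_a$ at distance less than $2^{b-1}$.

The companions of crowded points of $X_b$ lie outside $X_b$, and no two such points share a companion. So there are at most $2(|X_a|-|X_b|)$ crowded points.

Suppose that $p$ and $p'$ make a square of side $2^j$ active. Their nearest points in $X_a$ are within $2^a$ of them, and so are distinct and crowded. A point is within $2^a$ of at most four squares of side $2^j$. Hence at most $8(|X_{j-g-2}|-|X_{j+g+3}|)$ squares of this side are active. The sum over $j$ telescopes, and is at most $8(2g+5)|X|$. ■

**Lemma A2:** For finite $X,Y\subset\mathbb Z^2$, at most $C^{|X|}$ bijections $\pi:X\to Y$ have displacements that obey (1). Here $C$ depends only on $\beta$.

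Proof:

Every such bijection satisfies

$$\tfrac12(1-\beta)|x-x'|\le|\pi(x)-\pi(x')|\le3|x-x'|.$$

Put $g=\lceil\log_2(32/(1-\beta))\rceil$. In each $g$-active square $I$, of side $2^j$, fix a point $x_I\in X$, and record both coordinates of $\lfloor2^{-j}\pi(x_I)\rfloor$ modulo 24. By Lemma A1 there are at most $C^{|X|}$ possible records. We show that the record determines $\pi$.

Suppose that $\pi(x)\ne\tilde\pi(x)$, and choose $j\in\mathbb Z$ with

$$8\cdot2^j\le|\pi(x)-\tilde\pi(x)|<16\cdot2^j .$$

There is an $x'\in X$ with $\pi(x')=\tilde\pi(x)$, and it satisfies $2^j\le|x-x'|\le2^{j+g}$. The square $I$ of side $2^j$ that contains $x$ is therefore $g$-active.

Replacing $x$ by $x_I$ moves each of the two images by at most $3\cdot2^j$. Thus

$$2\le2^{-j}|\pi(x_I)-\tilde\pi(x_I)|\le22,$$

and the two records differ at $I$. ■
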